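\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\stratA}{\mathtt{a}}
\newcommand{\stratB}{\mathtt{b}}
\newcommand{\stratC}{\mathtt{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\appheading}[1]{\par\medskip\noindent\textit{#1.}\enspace}

\begin{document}
\title{The Minimum Subsidy in Repeated Blockchain Participation Games with Patient Users and Large Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Minimum Subsidy in Repeated Participation Games}
\institute{}
\maketitle

\begin{abstract}
In a blockchain participation game, users pay to be ready before a random committee is drawn, and a round succeeds when enough ready users are selected. We determine the least subsidy that keeps the infinitely repeated game live, over all history-dependent nonnegative rewards and all Nash equilibria. The answer is exact up to an arbitrarily small loss of liveness and a shift of the threshold by an arbitrarily small fraction of the expected committee size. We assume that committees are large, that every user expects many selections within the discount horizon and values success at least at the cost of readiness, and that a ready user can be silent through unverifiable bad luck, with probability bounded away from zero. Selection probabilities may be unequal, and the public value may grow arbitrarily with the population.

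Each user can be kept ready without pay for an explicit fraction of the time, and the remaining capacity must be bought at full cost. The fraction is governed by the ratio of the user's discounted number of selections to $\ln(1+n\beta^2/v^2)$, where $n$ is the number of users, $\beta$ the hidden preparation cost, and $v$ the public value. For identical users this gives a sharp patience threshold for operating with no rewards at all.
\end{abstract}

\section{Introduction}

A committee-based blockchain hears from few users in each round, but it needs many more to stand ready. Zhang~\cite{zhang} studies this problem by adding upfront commitment to the participation games of Chaidos, Kiayias, and Markakis~\cite{ckm}. Each of $n$ users may abstain, register at cost $\alpha$, or register and also commit capacity at a further cost $\beta$. User $i$ is then selected with probability $q_i$. If at least $k$ committed users are selected, everyone enjoys a public value $v$. In a single round with homogeneous selection, the cheapest rewards supporting full contribution reimburse each user's cost, less the value of being pivotal~\cite{zhang}.

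Real users meet again, and repeated participation is among the questions left open in~\cite{zhang}. Users who value the service might keep it running unpaid, because they expect it to stop if they shirk. The obstacle is that readiness is hidden. Under private selection, a user who never prepares looks like a user who has not been drawn, and in a large population some honest users go undrawn for a long time. How much of the subsidy can repetition replace, and when can it replace all of it?

\paragraph{Contributions.}
Let $\delta$ be the discount factor, and call $H_i:=q_i\delta/(1-\delta)$ the \emph{horizon} of user $i$. It is the discounted number of that user's future selections. Our main theorem assumes that $v\geq\alpha+\beta$, that all horizons and the expected committee size exceed a constant, and that selection includes an unverifiable draw whose failure probability is bounded away from zero. The constant depends on the desired accuracy, but not on $n$, $v$, or the probabilities $q_i$.

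\emph{Reward design.} We give an explicit \emph{unpaid share} $f_i$ for each user, which depends on $n$, $v$, and $\delta$ only through
\[
\frac{\ln(1+n\beta^2/v^2)}{H_i}.
\]
The minimum outlay is the cost of buying the capacity that these shares leave uncovered, up to an arbitrarily small loss of liveness and a small shift of the threshold (Theorem~\ref{thm:main}). The lower bound allows private strategies, mediation, and arbitrary nonnegative payments. The upper bound is an exact perfect public equilibrium that pays only for selected contributions in successful rounds.

\emph{Equilibrium structure.} Each user carries a debt of future work, which grows during silence and falls with each contribution. A user whose debt has reached its ceiling cannot be threatened with more work. Such users are motivated jointly, through the probability that the service continues. The fluctuations they cause add in variance, so the public value can support on the order of $(v/\beta)^2$ of them, up to factors depending on the horizons. This is why $n\beta^2/v^2$ appears in place of $n$ (Section~\ref{sec:design}).

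\emph{Operation without rewards.} For identical users we obtain the limiting outlay curve and the exact constant in the patience threshold at which rewards become unnecessary (Section~\ref{sec:hom}). For example, take a sparse private lottery, $\alpha=0$, a two-thirds quorum, and $v=o(\beta\sqrt n)$. The critical horizon is then about $7.57\ln(n\beta^2/v^2)$ selections.

Appendix~\ref{app:all} contains the complete proofs.

\paragraph{Related work.}
The stage game is from~\cite{zhang} and builds on~\cite{ckm}. Private selection is used by protocols such as Algorand~\cite{algorand}. Other dynamic models of participation concern logit dynamics for airdrops~\cite{airdrop}, monetary policy~\cite{monetary}, and slashing and reputation for infrastructure providers~\cite{qazi}.

It is well known that noise can defeat intertemporal incentives in large populations~\cite{as,flp,green,pru,sabourian}. The closest work is that of Sugaya and Wolitzky~\cite{swmany}, who treat general games with many players. They show that cooperation fails when per-capita information is much smaller than the discount rate, and they prove a folk theorem as a near converse. In the random-auditing formulation of their 2021 version, the two conditions differ by a factor $\log n$. They also show that collective incentives alone require much stronger conditions. Our result concerns one family of games, but for this family the two bounds match. It locates the logarithm, gives its constant and its dependence on unbounded stakes, and determines the subsidy on the impatient side of the threshold.

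Several tools are borrowed. The fact that few independent inputs can have large influence on a bounded outcome underlies~\cite{as,flp}, and variance bounds on incentives are developed in~\cite{swmon}. Promised payoffs come from~\cite{aps}, and moving them along the boundary of the payoff set comes from~\cite{flm}. Accounts of favors owed appear in~\cite{mobius}. Our exponential potential is in the style of Lundberg's ruin bound. The weakness of collective incentives under good-news signals was identified in~\cite{amp}.

\section{The Model}
\label{sec:model}

\paragraph{Users, strategies, and parameters.}
The users $N=\{1,\dots,n\}$ play in rounds $t=0,1,\dots$. In every round they simultaneously choose \emph{abstention} $\stratA$ at cost $0$, \emph{bare registration} $\stratB$ at cost $\alpha\geq0$, or \emph{commitment} $\stratC$ at cost $c:=\alpha+\beta$, where $\beta>0$. Costs are sunk before selection. Throughout, $v\geq c$.

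\paragraph{Selection and success.}
After the actions are chosen, user $i$ is publicly \emph{called} with probability $\pi_i\in(0,1]$. A called user is \emph{selected} with probability $\rho_i\in(0,\bar\rho]$, where $\bar\rho<1$. Let $J_i$ and $X_i$ be the indicators of these events, and put
\[
q_i:=\pi_i\rho_i,\qquad \mu:=\sum_{i\in N}q_i .
\]
Draws are independent across users and rounds, and their law does not depend on play. A user \emph{contributes} if committed and selected. The round succeeds if at least $k$ users contribute, and every user then receives $v$. The stage game depends only on the $q_i$ and is that of~\cite{zhang}.

Registrations, calls, and contributions are public. User $i$ privately learns $X_i$ after the draw and cannot prove that it was zero. Taking $\pi_i=1$ gives a fully private lottery. If duties are public, or lottery outputs can be opened on demand, then $\pi_i$ is the duty probability and $1-\rho_i$ is the rate of accidental faults. A system that does not record registration is described by the costs $(0,\alpha+\beta)$; for $\alpha=0$ our equilibrium does not use the registration record.

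\paragraph{Protocols and payoffs.}
A \emph{protocol} may randomize, exchange public or private cheap-talk messages with users, and pay nonnegative rewards based on everything it has observed. It cannot levy fines or change the selection law. A public randomization device is available.

Users are risk neutral. The \emph{discounted average} of a sequence $(z_t)$ is $(1-\delta)\sum_t\delta^tz_t$, where $\delta\in(0,1)$. The \emph{liveness} $L$ of a strategy profile is the expected discounted average of the success indicators, and its \emph{outlay} $\Out$ is that of total rewards. The \emph{burden} of a user is that of the user's costs minus rewards. A user's payoff is thus $vL$ minus the burden. We write
\[
r:=\frac{1-\delta}{\delta},\qquad H_i:=\frac{q_i}{r}.
\]
A \emph{perfect public equilibrium} (PPE) is a profile of strategies depending only on the public history that is a Nash equilibrium after every public history.

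\paragraph{A rate function.}
For $\rho\in[0,\bar\rho]$ and $p>0$, define
\begin{equation}\label{eq:chi}
\chi_\rho(p):=\frac{e^{-p}}{1-\rho+\rho e^{-p}},
\qquad
m_\rho(p):=\frac1p\int_0^p\chi_\rho(s)\,ds .
\end{equation}
Both decrease strictly from $1$ to $0$. Let $p_\rho$ be the inverse of $m_\rho$, with $p_\rho(1)=0$, and set
\begin{equation}\label{eq:I}
I_\rho(d):=\int_d^1p_\rho(s)\,ds,\qquad 0<d\leq1 .
\end{equation}

\begin{lemma}[Properties of the rate function]\label{lem:rate}
For $d\in(0,1]$,
\begin{equation}\label{eq:pbounds}
1-d\;\leq\;\frac1d-1\;\leq\;p_\rho(d)\;\leq\;\frac1{(1-\bar\rho)d},
\qquad I_\rho(d)\leq p_\rho(d).
\end{equation}
The function $I_\rho$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. For $p=p_{\rho_i}(d)$, the random variable
\begin{equation}\label{eq:lr}
\exp\big(p\,(\rho_i\,d\,J_i-X_i)\big)
\end{equation}
has mean $1$, is at most $1/(1-\bar\rho)$, and is at least $1$ when $X_i=0$.
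\end{lemma}

The variable \eqref{eq:lr} is the likelihood ratio of the deviation in our lower bound. It also bounds the growth of the potential in our equilibrium, which is why the two bounds meet.

\section{Optimal Reward Design}
\label{sec:design}

Define $\ell$, the numbers $d_i\in(0,1)$, and the \emph{unpaid shares} $f_i$ by
\begin{equation}\label{eq:share}
\ell:=\ln\Big(1+\frac{n\beta^2}{v^2}\Big),
\qquad
H_i\,I_{\rho_i}(d_i)=\ell,
\qquad
f_i:=\frac{\alpha+\beta d_i}{\alpha+\beta}.
\end{equation}
Suppose that user $i$ commits for free in a fraction $f_i$ of the rounds and must be reimbursed for the rest. The cost of obtaining $z\leq\mu$ expected contributions per round is then
\begin{equation}\label{eq:R}
R(z):=\min\Big\{c\sum_{i}(x_i-f_i)^+\;:\;x\in[0,1]^n,\ \sum_iq_ix_i\geq z\Big\},
\end{equation}
where $s^+:=\max\{s,0\}$. This is a fractional knapsack problem. Its value is zero exactly when $z\leq\sum_iq_if_i$, and additional capacity is bought in decreasing order of $q_i$.

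\begin{theorem}[Minimum outlay]\label{thm:main}
Fix $\alpha\geq0$, $\beta>0$, $\bar\rho<1$, and $\varepsilon\in(0,1)$. There is a constant $H_*$ such that the following hold in every game with $v\geq\alpha+\beta$, $\mu\geq H_*$, and $\rho_i\leq\bar\rho$ and $H_i\geq H_*$ for all $i$.
\begin{itemize}
\item[(i)] Under every protocol, every Nash equilibrium with liveness $L$ has
\[
\Out\;\geq\;R(Lk-\varepsilon\mu).
\]
\item[(ii)] If $2\leq k\leq(1-\varepsilon)\mu$, some protocol has a PPE with liveness at least $1-\varepsilon$ and
\[
\Out\;\leq\;R(k+\varepsilon\mu).
\]
This protocol uses no private messages and pays only for contributions in successful rounds. The same bound holds for its expected payment in each round, after every history.
\end{itemize}
In particular, every Nash equilibrium without rewards has $Lk\leq\sum_iq_if_i+\varepsilon\mu$. If $2\leq k\leq\sum_iq_if_i-\varepsilon\mu$, some PPE without rewards has liveness at least $1-\varepsilon$.
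\end{theorem}

Thus, for $k$ as in (ii), the least outlay compatible with liveness $1-\varepsilon$ lies between $R(k-2\varepsilon\mu)$ and $R(k+\varepsilon\mu)$. At this accuracy nothing is gained from registration rewards, payments in failed rounds, private strategies, or a mediator.

\subsection{Limits on unpaid commitment}

\begin{proposition}[Burden bound]\label{prop:burden}
Fix $\alpha,\beta,\bar\rho$, and $\eta\in(0,1/4)$. There is $H_*$ with the following property. If all $H_i\geq H_*$, then in every Nash equilibrium of every protocol, the users whose burden exceeds $\alpha+\beta(d_i+4\eta)$ have total selection probability at most $\eta\mu$.
\end{proposition}

The deviating user follows the equilibrium strategy but sometimes replaces commitment by bare registration, and then behaves as if unselected. The user shirks most at the start and less as time passes. This imitates a run of bad luck that is about $e^{-\ell}$ times as likely as ordinary luck. The public value cannot respond appreciably to such a run for many users, since its variance is at most $v^2$. The best imitation of this kind costs about $\alpha+\beta d_i$.

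\begin{proof}[of Theorem~\ref{thm:main}(i)]
Take $\eta=\varepsilon/5$. Let $a_i$ be the expected discounted fraction of rounds in which $i$ commits. A success needs $k$ contributions, so $\sum_iq_ia_i\geq Lk$. Put $x_i:=0$ for the exceptional users of Proposition~\ref{prop:burden}, and $x_i:=(a_i-4\eta)^+$ for the others. Then $\sum_iq_ix_i\geq Lk-5\eta\mu$. A nonexceptional user has cost at least $ca_i$ and burden at most $c(f_i+4\eta)$. Since rewards are nonnegative, every user receives at least $c(x_i-f_i)^+$. Now sum over $i$ and apply \eqref{eq:R}.\qed
\end{proof}

\subsection{Individual debts and collective incentives}

The equilibrium in Theorem~\ref{thm:main}(ii) promises user $i$ the payoff $W(v-b_i)$. Here $W$ is the continuation liveness, and the \emph{debt} $b_i$ is the user's future unpaid cost per successful round. Debts start slightly below $cf_i$. They accrue interest, and an unpaid contribution reduces them by about $\beta/H_i$, which is just enough to make preparation worthwhile. Users with large debts are always on duty, and the others take turns. Any missing capacity is hired at cost.

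A debt above $c$ could not be repaid even by working forever. For users near this ceiling, a contribution therefore raises $W$ by an amount of order $\beta/(vH_i)$ instead. When $W$ falls below a floor close to $1$, a public lottery either restores it or ends participation for good.

This device fails when $W$ is already at its maximum, because there is no room to reward good news. We handle this by lowering all large debts slightly whenever $W$ rises. Near the maximum of $W$, the resulting slack lets these users return to individual incentives while $W$ drifts down. Two potential functions complete the construction. One limits the variance that users at the ceiling can inject into $W$. The other prevents lucky users from reducing their debts so far that too few remain on duty. Both bounds hold after every history, so the equilibrium is exact.

\section{Homogeneous Selection Probabilities}
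\label{sec:hom}

Suppose that all users have the same parameters $\pi$, $\rho$, $q$, and $H$. We use the convention $I_\rho^{-1}(\infty)=0$.

\begin{corollary}[Outlay curve and patience threshold]\label{cor:hom}
Fix $\alpha,\beta,\bar\rho$. Consider homogeneous games with $v\geq\alpha+\beta$ along which
\[
\mu\to\infty,\quad H\to\infty,\quad \frac k\mu\to\theta\in(0,1),\quad \rho\to\rho_0\leq\bar\rho,\quad \frac{\ell}{H}\to x\in[0,\infty].
\]
Let $D:=\alpha+\beta I_{\rho_0}^{-1}(x)$.
\begin{itemize}
\item[(a)] Among protocols and Nash equilibria with liveness tending to $1$, the least possible value of $\liminf\Out/n$ is $(\theta c-D)^+$. It is attained by PPE.
\item[(b)] If $\theta c<D$, there are PPE without rewards whose liveness tends to $1$.
\item[(c)] If $\theta c>D$, Nash equilibria without rewards have $\limsup L\leq D/(\theta c)<1$.
\end{itemize}
\end{corollary}

When $\theta c>\alpha$, the boundary between (b) and (c) is
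\begin{equation}\label{eq:critical}
H\;\sim\;\frac{\ln(1+n\beta^2/v^2)}{I_{\rho_0}\big((\theta c-\alpha)/\beta\big)} .
\end{equation}
If $v=\Theta(n^s)$ with $0\leq s<1/2$, the numerator is $(1-2s+o(1))\ln n$. So any fixed public value, however large, leaves the leading constant unchanged. Once $v=\Omega(\sqrt n)$, every diverging horizon suffices.

\begin{example}
Let $\alpha=0$, $\pi=1$, $q\to0$, and $\theta=2/3$. Then $m_0(p)=(1-e^{-p})/p$, so $p:=p_0(2/3)\approx0.874$. Integration by parts gives
\[
I_0(2/3)=\int_0^{p}\frac{1-e^{-s}}{s}\,ds-(1-e^{-p})\approx0.1321 .
\]
For $v=o(\beta\sqrt n)$, the critical horizon is about $7.57\,\ell$ selections, or $7.57\,\ell\,n/\mu$ rounds.
\end{example}

We finish by showing that two hypotheses of Theorem~\ref{thm:main} cannot simply be removed.

\begin{remark}[Verifiable absence]
Suppose that $\rho=1$, so that a missed call proves shirking. Let everyone commit until the first missed call or missing registration, and abstain thereafter. Write $P$ for the success probability under full commitment. A deviation saves at most $(1-\delta)c$ and forfeits $\delta(vP-c)$ with probability at least $q$. For $k\geq2$ this is a PPE whenever $H(vP-c)\geq c$. The logarithm in \eqref{eq:critical} is therefore caused by unverifiable silence.
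\end{remark}

\begin{proposition}[Short horizons]\label{prop:short}
Let $\alpha=0$, with registration unrecorded, and let $\pi=1$, $q\leq1/2$, $H\leq1/2$, and $qv\leq\beta/6$. Then every PPE without rewards or messages has liveness $0$.
\end{proposition}

For $q=n^{-3/4}$, $v=\beta/(6q)$, and $H=1/2$, we have $\mu\to\infty$ and $\ell\to0$, so the shares in \eqref{eq:share} tend to $1$. Hence Theorem~\ref{thm:main}(ii) needs some lower bound on the horizons.

\section{Conclusion}

With large committees, long horizons, and unverifiable silence, the minimum subsidy in the repeated participation game has a simple form. Each user supplies the share of readiness given by \eqref{eq:share} without pay, and the protocol buys the rest at cost. Population size and public value enter these shares only through $\ln(1+n\beta^2/v^2)$. No protocol with nonnegative rewards does appreciably better, and public strategies attain the bound.

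\paragraph{Future work.}
The minimum outlay for bounded horizons remains open, and private monitoring may matter there. Our equilibrium relies on a fixed set of identities and on the threat of a permanent halt, so it does not address re-entry or renegotiation. It also coexists with permanent abstention. Correlated faults, and contributions that an unprepared user can sometimes fake, would require a different analysis.

\appendix
\section{Complete Proofs}
\label{app:all}

We rescale payoffs so that $\beta=1$. Then $c=\alpha+1$ and $v\geq c\geq1$. We write $p_i$, $I_i$, $m_i$, and $\chi_i$ for the functions with parameter $\rho_i$.

In Sections~\ref{app:lower} and~\ref{app:upper}, constants in $O(\cdot)$ depend only on $\alpha$, $\bar\rho$, and the accuracy parameter. The notation $o(\cdot)$ refers to $H_*\to\infty$ and is uniform over games, users, and histories. Note that $r\leq1/H_*$.

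\subsection{The rate function}

\begin{proof}[of Lemma~\ref{lem:rate}]
We have $e^{-p}\leq\chi_\rho(p)\leq e^{-p}/(1-\bar\rho)$. Therefore
\[
\frac1{1+p}\leq\frac{1-e^{-p}}p\leq m_\rho(p)\leq\frac1{(1-\bar\rho)p},
\]
which gives the bounds on $p_\rho$. The inequality $I_\rho\leq p_\rho$ holds because $p_\rho$ decreases. The bound $p_\rho(d)\geq1/d-1$ shows that $I_\rho$ decreases strictly and diverges at $0$.

For $\rho>0$, integrating \eqref{eq:chi} gives
\begin{equation}\label{eq:mgf}
e^{-\rho p\,m_\rho(p)}=1-\rho+\rho e^{-p}.
\end{equation}
Hence \eqref{eq:lr} equals $1$ if $i$ is not called, $1/(1-\rho_i+\rho_ie^{-p})$ if $i$ is called but not selected, and $\chi_i(p)$ if $i$ is selected. The remaining claims follow.\qed
\end{proof}

\subsection{Limits on unpaid commitment}
\label{app:lower}

\begin{proof}[of Proposition~\ref{prop:burden}]
No burden exceeds $c$, so only users with $d_i\leq1-3\eta$ can violate the bound. Call them \emph{constrained}. Put $M:=\exp(\ell/(1+\eta/2))$.

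\appheading{Influences}
Let $\omega_i$ be the sequence of the pairs $(J_i,X_i)$ over all rounds. In equilibrium, the discounted average $V\in[0,1]$ of the success indicators is a function of the independent sequences $\omega_1,\dots,\omega_n$ and of independent randomness used by the users and the protocol. The variables $F_i:=\E[V\mid\omega_i]-L$ are orthogonal projections of $V-L$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:bessel}
\sum_i\E F_i^2\leq\Var V\leq\tfrac14 .
\end{equation}

\appheading{The deviation}
Fix a constrained user $i$. Let $d:=d_i+\eta$ and $s_t:=\delta^tp_i(d)$. By \eqref{eq:pbounds}, we have $s_0=O(1)$ and $s_0\geq\max\{2\eta,I_i(d)\}$. Since $p_i$ decreases,
\begin{equation}\label{eq:slack}
\ell=H_iI_i(d_i)\geq H_iI_i(d)+\eta H_is_0\geq(1+\eta/2)H_iI_i(d)+\eta^2H_i .
\end{equation}

Choose an integer $T$ with $\delta^T\leq\eta$. Before each round $t<T$, the user tosses a private coin that shows heads with probability $\chi_i(s_t)$. On tails, the user replaces a prescribed $\stratC$ by $\stratB$ and records $X_i=0$, whatever the prescribed action and the true draw. On heads, the user acts as prescribed and records the true draw. Prescriptions and messages are computed by the equilibrium strategy from the recorded history, in which the prescribed actions appear as if they had been taken.

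By \eqref{eq:mgf}, the law of the recorded pair $(J_i,X_i)$ in round $t$ has density
\[
\exp\big(s_t(\rho_im_i(s_t)J_i-X_i)\big)
\]
with respect to the true law. The user stops tossing at time $T$, or earlier if the running product of these densities exceeds $M$. All later rounds are treated as heads.

Let $\Theta_i$ be the stopped product. It is the density of the whole recorded sequence with respect to the law of $\omega_i$. Lemma~\ref{lem:rate} gives $\Theta_i\leq M/(1-\bar\rho)$, and so $\E\Theta_i^2\leq M/(1-\bar\rho)$ under the true law. The recorded sequence depends only on $\omega_i$ and the new coins. Public outcomes and messages are exactly those of equilibrium play with $\omega_i$ replaced by this sequence. The deviation therefore changes liveness by $\E[\Theta_iF_i]$, and
\begin{equation}\label{eq:loss}
\big|\E[\Theta_iF_i]\big|\leq\Big(\frac{M\,\E F_i^2}{1-\bar\rho}\Big)^{1/2}.
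\end{equation}

\appheading{Early stopping is unlikely}
Suppose that the user tosses in every round $t<T$. The logarithms of the densities, evaluated at the recorded draws, are then independent. The one for round $t$ has second moment at most $2q_is_t^2$ and mean $q_i\kappa(s_t)$, where
\[
\kappa(s):=s\big(m_i(s)-\chi_i(s)\big)=-s^2m_i'(s)\geq0 .
\]
The function $\kappa$ increases, because $\kappa'(s)=-s\chi_i'(s)$. Also $\int_0^{s_0}\kappa(s)\,ds/s=I_i(d)$, by the substitution $s=p_i(\cdot)$. Using $\ln(1/\delta)\geq1-\delta$ and $q_i/(1-\delta)\leq H_i+1$, we obtain
\[
\sum_tq_i\kappa(s_t)\leq q_i\kappa(s_0)+\frac{q_i}{\ln(1/\delta)}\int_0^{s_0}\kappa(s)\frac{ds}s\leq H_iI_i(d)+O(1).
\]
The variances sum to $O(H_i)$, while \eqref{eq:slack} gives $\ln M\geq H_iI_i(d)+\eta^2H_i/2$. By Kolmogorov's maximal inequality, the user stops early with probability $O(1/H_i)$. This is at most $\eta$ for large $H_*$.

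\appheading{The cost of the deviation}
Since $\chi_i$ decreases,
\[
(1-\delta)\sum_t\delta^t\chi_i(s_t)=\frac1{s_0}\sum_t(s_t-s_{t+1})\chi_i(s_t)\leq m_i(s_0)=d .
\]
Registration costs at most $\alpha$. Early stopping and the rounds from $T$ onward each add at most $\eta$ to the preparation cost. The total cost is thus at most $\alpha+d_i+3\eta$. Rewards are nonnegative and the deviation is not profitable, so the equilibrium burden of $i$ is at most
\[
\alpha+d_i+3\eta+v\,\big|\E[\Theta_iF_i]\big| .
\]

\appheading{Counting the exceptions}
By \eqref{eq:bessel} and \eqref{eq:loss}, the last term exceeds $\eta$ for only $O(v^2M)$ constrained users. If there is a constrained user, \eqref{eq:slack} gives $\ell\geq\eta^2H_*$. For large $H_*$ we then have $v^2=n/(e^\ell-1)\leq2ne^{-\ell}$, so $v^2M\leq2ne^{-\eta\ell/3}$. Again by \eqref{eq:slack}, each constrained user has $q_i=rH_i\leq r\ell/\eta^2$, whereas $\mu\geq nr$. The exceptions therefore have total selection probability $O(\ell e^{-\eta\ell/3})\mu=o(\mu)$.\qed
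\end{proof}

\subsection{The equilibrium construction}
\label{app:upper}

This section proves Theorem~\ref{thm:main}(ii). Play is described by a public state. In the absorbing state \emph{halt}, everyone abstains and nothing is paid. This is an equilibrium with payoff $0$, because $k\geq2$. We define the other states, the actions and transitions at each of them, and then check feasibility and incentives.

\appheading{Constants and potentials}
Set
\begin{gather*}
\eta:=\frac\varepsilon{30},\qquad \nu:=\frac\eta{8c},\qquad \lambda:=1+4\nu,\qquad \tau:=\frac{\eta\nu}{24},\qquad K:=\frac{2\lambda}{\eta H_*},\\
W_+:=1-\nu,\qquad W_-:=W_+-2\tau,\qquad \varphi(W):=\frac6{\tau\nu}\big((W-W_-)^+\big)^2 .
\end{gather*}
Then $0\leq\varphi(W)\leq\eta$ for $W\leq W_+$.

Let $D_i:=\alpha+d_i=cf_i$. Call $i$ \emph{enrolled} if $D_i\geq9\eta$. The other users have debt $0$ forever and never work unpaid. For enrolled $i$, put $w_i(y):=0$ for $y\leq\alpha$ and
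\[
w_i(y):=\exp\Big(-\frac{H_i}\lambda\int_{y-\alpha}^{1-\eta}p_i(s)\,ds\Big)\qquad(\alpha<y\leq c).
\]
This function is continuous and nondecreasing, with $w_i(c-\eta)=1$. On $(\alpha,c]$ its logarithm is concave, with derivative $H_ip_i(y-\alpha)/\lambda$. Define
\[
u_i:=w_i(D_i-2\eta),\qquad \psi_i:=(w_i-u_i)^+,\qquad Z(y):=\frac{\sqrt{H_*}}{v^2}\sum_{i\text{ enrolled}}\frac{\psi_i(y_i)}{H_i}.
\]
For large $H_*$,
\begin{equation}\label{eq:u}
u_i\leq\tfrac12\qquad\text{and}\qquad\sum_iu_i\leq v^2 .
\end{equation}
Indeed, $u_i=0$ if $d_i\leq2\eta$. Otherwise \eqref{eq:pbounds} gives $p_i(d_i-\eta)\geq\max\{\eta,\ell/H_i\}$. Since $p_i$ decreases,
\[
-\lambda\ln u_i\geq H_iI_i(d_i)+\eta H_ip_i(d_i-\eta)\geq(1+\eta/2)\ell+\eta^2H_i/2 .
\]
As $\lambda\leq1+\eta/2$, we get $u_i\leq e^{-\ell}/2$. Finally, $e^{-\ell}\leq v^2/n$.

\appheading{States}
A \emph{live state} consists of $W\in[W_-,W_+]$, $\zeta\in[0,1]$, and the debts $b_i$. Define the common offset $G$, and the score $y_i$ and shortfall $g_i$ of an enrolled user, by
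\[
G:=\eta+\varphi(W)+K\zeta,\qquad y_i:=b_i+G,\qquad g_i:=(D_i-7\eta-b_i)^+ .
\]
For large $H_*$ we have $G\in[\eta,3\eta]$. Put $g_i:=0$ for unenrolled users. A live state must satisfy:
\begin{itemize}
\item[(S1)] $b_i\geq2\eta$, $y_i\leq c-\eta/2$, and $w_i(y_i)\leq1/(1-\bar\rho)$ for every enrolled $i$;
\item[(S2)] $Z(y)\leq\zeta$;
\item[(S3)] $Q:=\sum_iq_ig_i^2\leq\eta^2\mu$.
\end{itemize}
Play starts with $W=W_+$, $\zeta=0$, and $b_i=D_i-7\eta$ for enrolled users. This is a live state, with $Z=Q=0$.

An enrolled user is \emph{low} if $y_i<D_i-3\eta$, \emph{capped} if $y_i\geq c-\eta$, and \emph{high} otherwise. Low users have $\psi_i(y_i)=0$. High and capped users have $b_i\geq D_i-6\eta$, and so $g_i=0$. Capped users have $\psi_i(y_i)\geq1/2$, so (S2) implies
\begin{equation}\label{eq:capped}
\sum_{i\text{ capped}}\frac1{H_i}\leq\frac{2v^2}{\sqrt{H_*}} .
\end{equation}
Every debt is at most $c-\eta$. Since $v\geq c$,
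\begin{equation}\label{eq:stake}
v-b_i\geq v-c+\eta\geq\eta v/c .
\end{equation}

\appheading{Step 1: actions and rewards}
Let $x$ attain $R(k+\varepsilon\mu)$. At a live state, define fractional unpaid duties $a_i$ and paid duties $e_i$ by
\[
a_i:=\begin{cases}0&\text{if $i$ is unenrolled},\\ (b_i-3\eta)^+/c&\text{if $i$ is low},\\ 1&\text{otherwise},\end{cases}
\qquad e_i:=\min\{(x_i-f_i)^+,\,1-a_i\}.
\]
In each case $f_i-a_i\leq g_i+10\eta$, so $a_i+e_i\geq x_i-g_i-10\eta$. By Cauchy--Schwarz and (S3), $\sum_iq_ig_i\leq\eta\mu$. Hence $\sum_iq_i(a_i+e_i)\geq k+\varepsilon\mu-11\eta\mu$.

We round this plan. Consider nonnegative pairs $(A_i,B_i)$ with $A_i+B_i\leq1$, where $A_i=a_i$ whenever $a_i\in\{0,1\}$. Require the three sums
\[
\sum_iq_i(A_i+B_i),\qquad\sum_iq_ig_iA_i,\qquad\sum_iB_i
\]
to have the same values as at $(a,e)$. This set is a product of simplices cut by three equations. At any vertex, at most three users have a nonintegral pair. Choose a vertex by a fixed rule and replace those pairs by $(0,0)$. For large $\mu$, the resulting integral plan satisfies
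\begin{equation}\label{eq:plan}
\sum_iq_i(A_i+B_i)\geq k+\frac{\varepsilon\mu}2,\quad
\sum_iq_ig_iA_i\leq\sum_iq_ig_ia_i,\quad
c\sum_iB_i\leq R(k+\varepsilon\mu).
\end{equation}

Users with $A_i=1$ commit without pay; they include all high and capped users. Users with $B_i=1$ commit for pay. The others are \emph{idle} and abstain. Let $P$ be the resulting success probability. By Chebyshev's inequality,
\[
P\geq1-\frac4{\varepsilon^2\mu}=1-o(1).
\]
A paid user who contributes to a successful round receives $c/(q_i\Pr[\text{success}\mid X_i=1])$. That user's expected reward is exactly $c$. By \eqref{eq:plan}, the expected payment in the round is at most $R(k+\varepsilon\mu)$.

\appheading{Step 2: transitions}
Play halts if an idle user contributes, or if $\alpha>0$ and a user with $A_i=1$ fails to register. Otherwise the state is updated as follows. In the update, $X_i$ denotes the observed contribution indicator. All expectations are taken under the prescribed actions, so they are constants determined by the current state.

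\emph{Liveness.} Let $\bar W:=W+r(W-P)$. For large $H_*$ we have $1-2\nu\leq\bar W\leq W-r\nu/2$. Put $\hat W:=\bar W+\Xi$, where $\Xi$ depends on the phase.
\begin{itemize}
\item In the \emph{individual phase}, $W>W_-+\tau$, put $\Xi:=0$.
\item In the \emph{collective phase}, $W\leq W_-+\tau$, let
\[
\Xi_0:=\frac{2c}{\eta v}\sum_{i\text{ capped}}\frac{X_i-q_i}{H_i}.
\]
Obtain $\Xi$ by clipping $\Xi_0$ to $[-H_*^{-1/2},H_*^{-1/2}]$ and subtracting the mean of the clipped variable.
\end{itemize}
Thus $\E\hat W=\bar W$ and $|\Xi|=o(1)$. In the collective phase, \eqref{eq:capped} and $q_i=rH_i$ give
\begin{equation}\label{eq:var}
\Var\Xi\leq\Var\Xi_0=O\big(r/\sqrt{H_*}\big).
\end{equation}
Define
\[
\gamma:=\frac1r\Big(\frac{\E[\hat W\varphi(\hat W)]}{\bar W}-\varphi(W)\Big)+K\sqrt{H_*}.
\]
The map $s\mapsto s\varphi(s)$ has an $O(1)$-Lipschitz derivative on $[0,1]$. Together with \eqref{eq:var} and $\bar W\leq W$, this bounds $\gamma$ in the collective phase. In the individual phase, $\bar W\geq W_-+\tau/2$, so $\varphi(W)-\varphi(\bar W)\geq(6/\nu)(r\nu/2)=3r$. We conclude that
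\begin{equation}\label{eq:gamma}
\gamma\leq o(1)\ \text{ in both phases},\qquad\gamma\leq-2\ \text{ in the individual phase}.
\end{equation}

\emph{Low users.} For every user, put $\sigma_i:=(Pb_i-cA_i)/\bar W$. Let $S$ be the set of low users with $A_i=1$. Call the round \emph{regular} if
\[
\sum_{i\in S}g_iX_i\leq\sum_{i\in S}q_ig_i+\mu^{2/3}\qquad\text{and}\qquad\sum_{i\in S}X_i\leq2\mu .
\]
Let $Y_i:=1$ if $i\in S$, $X_i=1$, and the round is regular, and let $Y_i:=0$ otherwise. Since $g_i\leq c$, Chebyshev's inequality conditional on $X_i=1$ gives $\E Y_i=(1-o(1))q_i$ for $i\in S$. The new debt of a low user is
\begin{equation}\label{eq:low}
b_i':=b_i+r\sigma_i-\lambda\,\frac{Y_i-\E Y_i}{H_i}.
\end{equation}

\emph{High and capped users.} Their provisional scores are
\begin{equation}\label{eq:score}
\hat y_i:=y_i+r(\sigma_i+\gamma)+\lambda\,\frac{\xi_i-\E\xi_i}{H_i},
\end{equation}
where
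\[
\xi_i:=\begin{cases}\rho_i(y_i-\alpha)J_i-X_i&\text{if $i$ is high},\\ -X_i&\text{if $i$ is capped, in the individual phase},\\ 0&\text{if $i$ is capped, in the collective phase}.\end{cases}
\]
Let $\hat Z$ be the sum defining $Z$, restricted to these users and evaluated at $\hat y$. Put
\begin{equation}\label{eq:high}
\hat\zeta:=\zeta+\hat Z-\E\hat Z+r\sqrt{H_*},
\qquad
b_i':=\hat y_i-\eta-\varphi(\hat W)-K\hat\zeta .
\end{equation}

\emph{The lottery.} Put $W':=\max\{\hat W,W_-\}$ and $\zeta':=\min\{\hat\zeta,1\}$. With probability $\hat W/W'$ the next state is $(W',\zeta',b')$. Otherwise play halts.

\appheading{Step 3: the next state is live}
We check this for every outcome with $X_i\leq J_i$, including those that follow a hidden deviation. In the individual phase $\hat W\leq W$, and in the collective phase $\hat W\leq W_-+\tau+o(1)$. Hence $W'\in[W_-,W_+]$.

For a high or capped user, $\sigma_i\leq b_i-c\leq y_i-c-\eta$. If $i$ is capped, then \eqref{eq:gamma} and $\lambda\leq2$ give $\hat y_i\leq y_i$ in both phases. If $i$ is high, then $\E\xi_i=q_i(y_i-c)$, and
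\[
\sigma_i+\gamma+\lambda(c-y_i)\leq-\eta+4\nu c+o(1)<0 .
\]
So $\hat y_i\leq y_i+\lambda\xi_i/H_i\leq c-\eta/2$.

For a high user with $y_i\leq\alpha$, this gives $w_i(\hat y_i)=0$. For a high user with $y_i>\alpha$, log-concavity gives
\[
w_i(\hat y_i)\leq w_i(y_i)\,\Theta,\qquad\text{where }\Theta:=\exp\big(p_i(y_i-\alpha)\,\xi_i\big).
\]
The variable $\Theta$ has the form \eqref{eq:lr}. Since $w_i(y_i)\leq1$, we get $w_i(\hat y_i)\leq1/(1-\bar\rho)$. Moreover,
\[
\psi_i(\hat y_i)\leq\Theta\,\psi_i(y_i)+u_i(\Theta-1)^+,
\qquad
\E(\Theta-1)^+=\E(1-\Theta)^+\leq q_i .
\]
Thus every high or capped user has $\E\psi_i(\hat y_i)\leq\psi_i(y_i)+q_iu_i$. Summing and using \eqref{eq:u}, we obtain
\[
\E\hat Z\leq Z(y)+r\sqrt{H_*},
\qquad
\hat Z\leq\frac{Z(y)+H_*^{-1/2}}{1-\bar\rho}=O(1).
\]
By (S2), it follows that $0\leq\hat Z\leq\hat\zeta=O(1)$.

Consequently $G$, every debt, and every score change by $o(1)$. Users who were low have new scores $y_i'<D_i-2\eta$, so they add nothing to $Z(y')$. Since $\varphi(W')=\varphi(\hat W)$, the other enrolled users have
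\[
y_i'=\hat y_i-K(\hat\zeta-1)^+ .
\]
This proves both upper bounds in (S1). On $(\alpha,c-\eta/2]$, the derivative of $\ln w_i$ is at least $H_*\eta/(2\lambda)=1/K$, by \eqref{eq:pbounds}. Multiplying $w_i$ by a factor at most $1$ multiplies $\psi_i$ by at most that factor. Therefore
\[
Z(y')\leq\hat\zeta\,e^{-(\hat\zeta-1)^+}\leq\min\{\hat\zeta,1\}=\zeta',
\]
which is (S2).

High and capped users have $b_i'\geq D_i-6\eta-o(1)$, so $b_i'\geq2\eta$ and $g_i'=0$. A low user with $A_i=0$ has $b_i'\geq b_i$. A low user with $A_i=1$ has $a_i>0$, hence $b_i>3\eta$ and $b_i'\geq2\eta$. This completes (S1).

For (S3), let $\Delta_i:=b_i'-b_i$, and let all sums run over low users. We have $(g_i')^2\leq(g_i-\Delta_i)^2$. Whether or not the round is regular, $\sum g_i(Y_i-\E Y_i)\leq o(\mu)$ and $\sum Y_i\leq2\mu$. Also $Pb_i-ca_i\geq\min\{b_i,3\eta\}-o(1)\geq\eta$. By \eqref{eq:plan} and \eqref{eq:low},
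\begin{align*}
\sum q_ig_i\Delta_i&\geq\frac r{\bar W}\sum q_ig_i(Pb_i-ca_i)-o(r\mu)\geq\frac{r\eta}c\,Q-o(r\mu),\\
\sum q_i\Delta_i^2&=O\Big(r^2\mu+\frac r{H_*}\sum Y_i\Big)=o(r\mu).
\end{align*}
Hence $Q'\leq(1-2r\eta/c)Q+o(r\mu)\leq\eta^2\mu$ for large $H_*$.

\appheading{Step 4: liveness and payoffs}
We claim that every user satisfies
\begin{equation}\label{eq:promise}
\E\big[\hat W(b_i'-b_i)\big]=r\bar W\sigma_i=r(Pb_i-cA_i).
\end{equation}
Both sides vanish for unenrolled users. The variable $\hat W$ is independent of the $Y_i$, the $\hat y_i$, and $\hat\zeta$. Indeed, it is constant in the individual phase, and in the collective phase it depends only on draws of capped users, which those variables do not use. For low users, \eqref{eq:promise} now follows from \eqref{eq:low}. For high and capped users,
\[
b_i'-b_i=(\hat y_i-y_i)-\big(\varphi(\hat W)-\varphi(W)\big)-K(\hat\zeta-\zeta).
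\]
With the weights $\hat W/\bar W$, the first term has mean $r(\sigma_i+\gamma)$. The two subtracted terms have total mean $r\gamma$, by the definition of $\gamma$. This proves the claim.

Using \eqref{eq:promise} and $\delta r=1-\delta$, we find
\begin{align*}
W&=(1-\delta)P+\delta\,\E\hat W,\\
W(v-b_i)&=(1-\delta)(vP-cA_i)+\delta\,\E\big[\hat W(v-b_i')\big].
\end{align*}
Paid users break even on their costs, and play continues with probability $\hat W/W'$. These are therefore the recursions for continuation liveness and payoffs, with value $0$ at halt. Their bounded solutions are unique. So at every live state the liveness is $W\geq1-\varepsilon$, and user $i$ has payoff $W(v-b_i)$.

\appheading{Step 5: incentives}
It suffices to rule out deviations in a single round. By \eqref{eq:stake}, every payoff at a live state is at least $\eta v/(2c)$. For large $H_*$ this exceeds $(1-\delta)v$, which is the most that a user without a reward can obtain if play halts after the current round.

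A paid user's action does not affect the state. Failing to commit forfeits the expected reward $c$, saves at most $c$, and cannot make success more likely.

An idle user gains nothing by registering. If an idle user commits and is not selected, the only effect is the cost. If the user is selected, play halts. The user's equilibrium payoff does not depend on the user's own draw, so committing is unprofitable in both events.

Now let $A_i=1$. If $\alpha>0$, abstention causes a halt and is unprofitable. If $\alpha=0$, abstention has the same consequences as bare registration. Bare registration saves $1-\delta$, cannot make success more likely, and replaces $X_i$ by $0$. Since $\delta q_i/H_i=1-\delta$, it remains to show that
\begin{equation}\label{eq:ic}
\text{replacing $X_i$ by $0$ lowers }\ \E\big[\hat W(v-b_i')\big]\ \text{ by at least }\ q_i/H_i .
\end{equation}
We use $\lambda\bar W\geq(1+4\nu)(1-2\nu)\geq1+\nu$ and distinguish three cases.

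\emph{The user is low.} The deviation makes $Y_i=0$ and leaves $\hat W$ unchanged. The loss is $\lambda\bar W\,\E Y_i/H_i\geq q_i/H_i$.

\emph{The user is high, or capped in the individual phase.} Again $\hat W$ is unchanged, and it is independent of $X_i$. On the event $X_i=1$, the deviation raises $\hat y_i$ by $\lambda/H_i$. Since $\psi_i(\hat y_i)\leq1/(1-\bar\rho)$ and $v\geq1$, it raises $K\hat\zeta$ by only $O(K\sqrt{H_*}/H_i)=o(1/H_i)$. By \eqref{eq:high}, the loss is at least $(\lambda-o(1))\bar Wq_i/H_i\geq q_i/H_i$.

\emph{The user is capped in the collective phase.} Now $\hat y_i$ and $\hat\zeta$ are unchanged. The continuation payoff
\[
\hat W\big(v-\hat y_i+\eta+\varphi(\hat W)+K\hat\zeta\big)
\]
increases in $\hat W$ at rate at least $v-c+\eta\geq\eta v/c$. On the event $X_i=1$, the deviation lowers $\Xi_0$ by $2c/(\eta vH_i)=O(1/H_*)$, and it never raises $\hat W$. By \eqref{eq:var}, the other users' terms in $\Xi_0$ have total variance $O(H_*^{-3/2})$. With conditional probability $1-o(1)$, clipping therefore affects neither value of $\Xi_0$. The loss is at least $(2-o(1))q_i/H_i$.

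This proves \eqref{eq:ic} and completes the proof of Theorem~\ref{thm:main}(ii). The final two assertions of the theorem follow because $R(z)=0$ exactly when $z\leq\sum_iq_if_i$.\qed

\subsection{Homogeneous selection}

\begin{proof}[of Corollary~\ref{cor:hom}]
The function $m_\rho(p)$ is continuous in $(\rho,p)$ and strictly decreasing in $p$, so $p_\rho\to p_{\rho_0}$ pointwise. By \eqref{eq:pbounds} and bounded convergence, $I_\rho(d)\to I_{\rho_0}(d)$ for every $d>0$. Strict monotonicity then shows that the common value of $d_i$ tends to $I_{\rho_0}^{-1}(x)$, also for $x\in\{0,\infty\}$. Hence the common unpaid share $f$ tends to $D/c$.

By symmetry and convexity, $R(z)=nc\,(z/\mu-f)^+$. All three claims now follow from Theorem~\ref{thm:main}, with $\varepsilon$ tending to $0$ slowly enough that $\min\{H,\mu\}\geq H_*$ eventually holds.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:short}]
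The argument follows the idea of~\cite{amp}. Let $L^*$ be the supremum of liveness over these equilibria. Take one with liveness $L$, conditional on any initial public randomization. Let $L'\leq L^*$ be its continuation liveness after the first round. If nobody commits with positive probability in that round, then $L\leq\delta L^*$.

Otherwise let $i$ commit with positive probability. Put
\[
\Delta:=\E[L'\mid i\text{ contributes}]-\E[L'\mid i\text{ does not contribute}].
\]
Continuation burdens lie in $[0,1]$, and the other users' contributions are independent of that of $i$. The incentive constraint of $i$ therefore implies $1\leq qv+H(v\Delta+1)$. Hence $Hv\Delta\geq1/3\geq2qv$, that is, $\Delta\geq2r$. User $i$ fails to contribute with probability at least $1/2$, so $\E[L^*-L']\geq\Delta/2\geq r$. It follows that
\[
L\leq(1-\delta)+\delta(L^*-r)=\delta L^* .
\]
Taking the supremum gives $L^*\leq\delta L^*$, so $L^*=0$.\qed
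\end{proof}

\end{document}
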